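# ONE-POINT CORRECTIONS NEED MORE POINTS: DECENTRALIZED STOCHASTIC OPTIMIZATION ON COMPACT SUBMANIFOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask at how many distinct points a network must evaluate its sample losses to find a stationary point on a compact submanifold. Hessian-corrected momentum evaluates each sample at one point, and recursive momentum evaluates it at two. Both reach expected squared gradient norm $\epsilon$ with $\mathcal O(\epsilon^{-3/2})$ samples. We prove that counting points separates the two models, in favor of the second. With $n$ nodes and Lipschitz Hessians, one-point methods need $\widetilde\Theta(n^{-1/3}\epsilon^{-5/6})$ points per node to attain the optimal sample order, whereas a two-point method needs only $\mathcal O(n^{-1/4}\epsilon^{-3/4})$. More generally, we determine the one-point sample complexity within one logarithmic factor for every smoothness order $p\ge2$, every $n\le\epsilon^{-1/2}$, and the whole range of point budgets. The upper bound comes from a lazy, unbiased Hessian correction. The lower bound holds on spheres for all randomized algorithms, even if each query returns every derivative of the sampled loss.

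## 1 INTRODUCTION

Consider $n$ nodes that share a model on a compact embedded submanifold $\mathcal M$:

$$\min_{x\in\mathcal M}\ F(x):=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x):=\mathbb E_{\xi\sim\mathcal D_i}[F_i(x;\xi)].\tag{1.1}$$

Only node $i$ can sample from $\mathcal D_i$, and messages travel along the edges of a connected graph.

Variance-reduced methods for (1.1) correct an old gradient estimate when the model moves. DPRSRM does so by evaluating one sample at two points (Deng & Hu, 2025). DPRSHCM uses a Hessian–vector product (HVP) at a single point (Anonymous, 2027). Its motivation is that moving to a new point can require expensive preparation, which further derivatives at that point can reuse.

This motivation suggests counting the *distinct evaluation points* of a run as well as its samples. DPRSHCM visits a new point for every sample. Could a one-point method keep its sample complexity while visiting far fewer points? Could it visit as few as a two-point method?

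The answers are yes and no. A two-point difference needs only the endpoints of a displacement. A one-point correction must integrate the Hessian along it, and repeated sampling at old points cannot remove the quadrature error. Our contributions are as follows.

- **A lazy, unbiased correction.** With Lipschitz Hessians and $P\ge Cn^{-1/4}\epsilon^{-3/4}$ points per node, our method uses $\mathcal O(\epsilon^{-3/2}/n+\epsilon^{-4}/(n^2P^3))$ samples per node. With Lipschitz $p$th derivatives and an oracle of order $p$, the second term becomes $\epsilon^{-(p+2)}/(n^2P^{2p-1})$ (Theorem 6.1).
- **A lower bound for every order and network size.** These bounds are optimal within one logarithmic factor (Theorem 6.2). The hard oracles differentiate actual sample losses.
- **A separation of the two corrections.** Under the same assumptions, a two-point method attains the smallest point order and the smallest sample order simultaneously (Theorem 6.3). Every one-point method loses a polynomial factor in one of them (Corollary 6.4).

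## 2 RELATED WORK

All rates below use tolerance $\epsilon$ for the *squared* gradient norm.

Arjevani et al. (2020) showed that one-point HVPs attain the $\epsilon^{-3/2}$ sample order of two-point methods such as STORM (Cutkosky & Orabona, 2019). Tran & Cutkosky (2022) gave the momentum version. The sample order is optimal in Euclidean space (Arjevani et al., 2020; 2023), and Chen et al. (2026) give lower bounds for reusable sample losses. These results do not impose a separate point budget.

The closest upper bounds are those of Tripuraneni et al. (2018) and Zhou & Gu (2020), listed in Table 1. Theorem 6.3 extends the first-order guarantee of the latter to our setting. For exact Euclidean finite sums, Wu et al. (2026a) determine the higher-order query complexity. Their rate corresponds to our minimum point budget $P_0$, so that threshold is not new in itself. Lazy-Hessian methods and their lower bounds count Hessians while allowing exact gradients at other points (Doikov et al., 2023; Wu et al., 2026b). We know of no published joint lower bound on points and samples for this oracle, or of the resulting separation.

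**Table 1:** Guarantees for one node and Lipschitz Hessians, under each paper's assumptions. Logarithms are omitted.

| Method | Domain | Points per sample | Distinct points | Samples |
|---|---|---|---|---|
| Arjevani et al. (2020) | Euclidean | one | $\epsilon^{-3/2}$ | $\epsilon^{-3/2}$ |
| DPRSHCM | submanifold | one | $\epsilon^{-3/2}$ | $\epsilon^{-3/2}$ |
| Tripuraneni et al. (2018) | Euclidean | one | $\epsilon^{-3/4}$ | $\epsilon^{-7/4}$ |
| Zhou & Gu (2020) | Euclidean | two | $\epsilon^{-3/4}$ | $\epsilon^{-3/2}$ |
| Theorems 6.1–6.2 (tight) | submanifold | one | $P\ge C\epsilon^{-3/4}$ | $\epsilon^{-3/2}+\epsilon^{-4}P^{-3}$ |

Our estimator combines HVPs at random intermediate points (Shen et al., 2019; Zhang et al., 2020; see also Chayti & Fakhouri, 2026), variance-reduced quadrature (Bakhvalov, 1959), and random refreshes (Kovalev et al., 2020). Our lower bound uses the chain principle of Carmon et al. (2020) and smooth progress gates as in Arjevani et al. (2023). Its random links are inspired by Chentsov's (1957) representation of Brownian fields through hyperplanes.

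## 3 PRELIMINARIES

### 3.1 NOTATION

Norms are Euclidean for vectors and operator norms for tensors. We write $\nabla^jf(x)[u]^{l}$ for contraction with $l$ copies of $u$. A bar denotes an average over nodes. The integer $p\ge2$ is fixed. Positive constants $c,C$ depend only on $p$ and may change between lines.

### 3.2 COMPACT SUBMANIFOLDS

Let $\Pi_x$ be the orthogonal projector onto $T_x\mathcal M$, and let $\mathcal P_{\mathcal M}$ be the metric projection. The manifold is *1-proximally smooth* if $\mathcal P_{\mathcal M}$ is single-valued at all points of distance less than $1$ from it. On that tube $\mathcal P_{\mathcal M}$ is smooth (Dudek & Holly, 1994). It is $2$-Lipschitz on the tube of radius $1/2$, and

$$\langle r,x-y\rangle\le\tfrac12\|r\|\|x-y\|^2\qquad(x,y\in\mathcal M,\ r\perp T_y\mathcal M)\tag{3.1}$$

(Clarke et al., 1995).

### 3.3 STATIONARY POINTS

**Definition 3.1.** A random $\hat x\in\mathcal M$ is *$\epsilon$-stationary* if $\mathbb E\|\operatorname{grad}F(\hat x)\|^2\le\epsilon$, where $\operatorname{grad}F(x)=\Pi_x\nabla F(x)$.

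Our methods return the same point at every node, so their consensus error is zero. Conversely, suppose local outputs meet the joint consensus and stationarity criterion of Anonymous (2027). Since $\operatorname{grad}F$ is $2$-Lipschitz under the assumptions below, a uniformly chosen local output is $9\epsilon$-stationary. Our lower bounds therefore cover that criterion too.

## 4 PROBLEM AND ASSUMPTIONS

**Assumption 4.1 (Geometry).** *$\mathcal M$ is a compact, smooth, embedded, 1-proximally smooth submanifold of any dimension, and $\|\Pi_x-\Pi_y\|\le\|x-y\|$.*

**Assumption 4.2 (Smoothness).** *Each $f_i$ is $C^p$ near $\operatorname{conv}(\mathcal M)$. On $\operatorname{conv}(\mathcal M)$, we have $\|\nabla^jf_i\|\le1$ for $1\le j\le p$, and $\nabla^pf_i$ is 1-Lipschitz. Moreover, $\max_{\mathcal M}F-\min_{\mathcal M}F\le1$.*

**Assumption 4.3 (Sample losses).** *Each $F_i(\cdot;\xi)$ is $C^p$ near $\mathcal M$. For $x\in\mathcal M$, $1\le j\le p$ and fixed unit vectors $u_l$, the vector $\nabla^jF_i(x;\xi)[u_1,\dots,u_{j-1}]$ has mean $\nabla^jf_i(x)[u_1,\dots,u_{j-1}]$ and mean squared error at most $1$.*

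Any finite constants can be normalized to $1$ by rescaling space and losses. For $p=2$ this is the setting of DPRSHCM, with its Hessian condition written in Lipschitz form.

In a *one-point query*, a node chooses $x\in\mathcal M$, draws a fresh independent $\xi$, and obtains derivatives of $F_i(\cdot;\xi)$ at $x$. A *two-point query* evaluates the same sample at two points.

**Definition 4.4.** A *$(P,N)$-method* returns an $\epsilon$-stationary point on every instance satisfying Assumptions 4.1–4.3, using at most $P$ distinct query points and $N$ samples per node. Both counts are taken in expectation and averaged over nodes.

## 5 LAZY HESSIAN-CORRECTED MOMENTUM

Node $i$ keeps an estimate $d_{i,k}$ of the ambient gradient $\nabla f_i(x_k)$ and an *anchor* $a_i$, which is a point it has already queried. It predicts the Hessian at $x$ from a sample at the anchor:

$$A_i(a,x;\xi):=\begin{cases}\nabla^2F_i(a;\xi)\Pi_a,&p=2,\\ \sum_{j=2}^p\frac1{(j-2)!}\nabla^jF_i(a;\xi)[x-a]^{j-2},&p\ge3.\end{cases}$$

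Write $\hat A_i^b$, $\hat H_i^b$ and $\hat g_i^b$ for averages of predictors, Hessians and gradients over $b$ fresh samples.

Each step follows the curve $\gamma_k(t)=\mathcal P_{\mathcal M}(x_k+tu_k)$, $0\le t\le1$, where $u_k$ is tangent and $\|u_k\|\le\eta\le1/2$. Node $i$ independently draws $\theta$ uniformly from $[0,1]$ and two Bernoulli variables $B,B'$ of mean $1/m$. Its correction and update are

$$\Delta_{i,k}=\int_0^1\hat A_i^b(a_i,\gamma_k(t))\gamma_k'(t)\,dt+mB\big(\hat H_i^{mb}(\gamma_k(\theta))-\hat A_i^{mb}(a_i,\gamma_k(\theta))\big)\gamma_k'(\theta),\tag{5.1}$$

$$d_{i,k+1}=d_{i,k}+\Delta_{i,k}+\tau B'\big(\hat g_i^{\,g}(x_k)-d_{i,k}\big).\tag{5.2}$$

A term with a zero coin is not evaluated. The integral is the increment of a polynomial between $x_k$ and $x_{k+1}$, and it queries only $a_i$. For $p=2$ it equals $\hat H_i^b(a_i)\Pi_{a_i}(x_{k+1}-x_k)$. In that case every sample supplies just one gradient or one HVP in a tangent direction.

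**Lemma 5.1 (Correction error).** *Suppose $s:=m\eta\le1$. The error $\Delta_{i,k}-\nabla f_i(x_{k+1})+\nabla f_i(x_k)$ has mean zero given the history before step $k$. Its unconditional second moment is at most $C(\eta^2/b+s^{2p}/m)$.*

**Algorithm 1** Lazy Hessian-corrected momentum

**Input:** $x_0\in\mathcal M$, step length $\eta$, even horizon $K$, integers $m,b,g$, weight $\tau\in(0,1]$.

1. Set $a_i=x_0$. Let $d_{i,0}$ average $\lceil1/(n\eta^2)\rceil$ gradients at $x_0$.
2. For $k=0,\dots,K-1$:
   - Compute $v_k=\Pi_{x_k}\bar d_k$ and $u_k=-\eta v_k/\|v_k\|$, with $u_k=0$ if $v_k=0$.
   - Set $x_{k+1}=\gamma_k(1)$.
   - At each node, apply (5.1)–(5.2). Then, if $B=1$, set $a_i=\gamma_k(\theta)$.

**Output:** $x_{\hat k}$, with $\hat k$ uniform among the $K/2$ indices of smallest $\|v_k\|$.

The average $\bar d_k$ is computed exactly on a spanning tree. This takes a number of neighbor exchanges at most twice the graph diameter.

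## 6 COMPLEXITY ANALYSIS

Throughout, $\epsilon$ is below a constant depending on $p$, and $1\le n\le\epsilon^{-1/2}$. Three scales govern the results:

$$N_0:=\frac{\epsilon^{-3/2}}n,\qquad P_0:=\epsilon^{-1/2}(n\epsilon)^{-\frac1{2p}},\qquad P_*:=\epsilon^{-1/2}(n\epsilon)^{-\frac1{2p-1}}.$$

Note that $N_0(P_*/P)^{2p-1}=\epsilon^{-(p+2)}/(n^2P^{2p-1})$. Appendix A proves Lemma 5.1 and the upper bounds. Appendices B and C prove the lower bound.

### 6.1 One-point upper bound

For a point budget $P$, choose $\eta=c\sqrt\epsilon$, $K=2\lceil\eta^{-2}/2\rceil$ and

$$m=\Big\lceil\frac{4K}P\Big\rceil,\quad s=m\eta,\quad\tau=\max\Big\{s,\frac{s^{2p}}{n\eta^2}\Big\},\quad b=\Big\lceil\frac1{n\eta}\Big\rceil,\quad g=\Big\lceil\frac\tau{n\eta^2}\Big\rceil.\tag{6.1}$$

**Theorem 6.1.** *For every $P\ge CP_0$, Algorithm 1 with (6.1) is a one-point $(P,N)$-method with*

$$N\le CN_0\big(1+(P_*/P)^{2p-1}\big).$$

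For $p=2$ and fixed $n$, the number of points thus falls from the $\epsilon^{-3/2}$ of DPRSHCM to $\epsilon^{-5/6}$ at the same sample order.

### 6.2 One-point lower bound

**Theorem 6.2.** *Every one-point $(P,N)$-method with $N<\infty$ satisfies*

$$P\ge cP_0,\qquad N\ge cN_0\left(1+\frac{(P_*/P)^{2p-1}}{\log(2+P/P_0)}\right).$$

*This holds for arbitrary randomized algorithms with free communication. It holds even if $\mathcal M$ is a round sphere, the losses are $C^\infty$, and each query returns the sample loss and all its ambient derivatives at the query point.*

The hard instance is a chain in which each link is unlocked by a hidden gradient vector. This vector accumulates across many smoothed kinks of a random ridge function. A query sees few kinks. The others contribute only an affine function, whose slope is masked by noise. To pass a link, half of the nodes must therefore either visit many points or average away the noise.

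### 6.3 Two-point corrections

Now let each node also keep a point $\tilde a_i$ and an estimate $\tilde d_i$, initially $x_0$ and $d_{i,0}$. Whenever $B'=1$, it makes the STORM update

$$\tilde d_i\leftarrow\hat g_i^{\,g}(x_k)+(1-s)\big(\tilde d_i-\hat g_i^{\,g}(\tilde a_i)\big),\qquad\tilde a_i\leftarrow x_k,\tag{6.2}$$

using the *same* batch at both points. The new $\tilde d_i$ replaces $\hat g_i^{\,g}(x_k)$ in (5.2).

**Theorem 6.3.** *Choose $\eta,K,b$ as above, and set $m=\lfloor(n\eta^2)^{1/(2p)}/\eta\rfloor$, $s=m\eta$, $\tau=1$ and $g=\lceil s/(n\eta^2)\rceil$. The resulting algorithm is a two-point $(CP_0,CN_0)$-method.*

Substituting either budget into Theorem 6.2 gives the separation.

**Corollary 6.4.** *A one-point method with $N=\mathcal O(N_0)$ needs $P=\Omega\big(P_*\log^{-1/(2p-1)}(1/\epsilon)\big)$. A one-point method with $P=\mathcal O(P_0)$ needs $N=\Omega\big(N_0(n\epsilon)^{-1/(2p)}\big)$.*

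The second bound matches Theorem 6.1 with no logarithmic loss. For $n=1$ and $p=2$ it is $\epsilon^{-7/4}$, the sample order of stochastic cubic regularization.

## 7 CONCLUSIONS AND LIMITATIONS

One-point and two-point corrections have the same sample order but different point requirements. Higher derivatives narrow the gap, and no fixed smoothness order closes it.

The results concern dimension-free guarantees: the hard spheres grow in dimension and radius as $\epsilon\to0$. A logarithmic gap remains between $P_0$ and $P_*$. Our methods use exact averaging and a known target accuracy. Finally, we charge once per point. When preparation depends on the sample too, as in the matrix completion experiments of Anonymous (2027), Hessian corrections can still save a constant factor.

## A PROOFS OF THE UPPER BOUNDS

Let $\mathcal F_k$ be the history before the draws of step $k$. It determines $\gamma_k$, $x_{k+1}$ and the anchors. Put $e_{i,k}=d_{i,k}-\nabla f_i(x_k)$. By Section 3.2, $\gamma_k'$ is tangent to $\mathcal M$ and has norm at most $2\eta$.

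### A.1 PROOF OF LEMMA 5.1

Let $A_i(a,x)$ be the mean predictor. The conditional mean of (5.1) is

$$\int_0^1A_i\gamma_k'\,dt+\int_0^1(\nabla^2f_i-A_i)\gamma_k'\,dt=\nabla f_i(x_{k+1})-\nabla f_i(x_k).$$

For $w\in T_x\mathcal M$, Taylor's theorem gives

$$\|(\nabla^2f_i(x)-A_i(a,x))w\|\le2\|x-a\|^{p-1}\|w\|.$$

When $p=2$, this also uses $\|w-\Pi_aw\|\le\|x-a\|\|w\|$. By Assumption 4.3, the root mean squared error of $A_i(a,x;\xi)w$ is at most $C(1+\|x-a\|)^p\|w\|$.

Set $\rho=\max_t\|\gamma_k(t)-a_i\|$. The two terms of (5.1) are conditionally independent, and $\mathbb E(mB)^2=m$. Applying Minkowski's inequality to the integral, we bound the conditional variance by

$$\frac{C\eta^2(1+\rho)^{2p}}b+Cm\eta^2\Big(\rho^{2p-2}+\frac{(1+\rho)^{2p}}{mb}\Big).$$

Let $J=k-k'$, where $k'<k$ is the last step with $B=1$, or $k'=-1$ if there is none. Then $\rho\le4\eta J$, and $J$ is dominated by a geometric variable of mean $m$. Hence $\mathbb E\rho^j\le Cs^j$ for $j\le2p$. Taking expectations proves the lemma. □

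### A.2 DESCENT

**Lemma A.1.** *If $K\ge\eta^{-2}$ and $\mathbb E\|\bar e_k\|^2\le C\eta^2$ for every $k$, then $\mathbb E\|\operatorname{grad}F(x_{\hat k})\|^2\le C'\eta^2$.*

*Proof.* The vector $r=x_k+u_k-x_{k+1}$ is normal at $x_{k+1}$, and $\|x_{k+1}-x_k\|\le2\eta$. By (3.1),

$$\|r\|^2=\langle r,x_k-x_{k+1}\rangle+\langle r,(\Pi_{x_k}-\Pi_{x_{k+1}})u_k\rangle\le4\eta^2\|r\|.$$

Assumption 4.2 therefore gives

$$F(x_{k+1})-F(x_k)\le\langle\nabla F(x_k),u_k\rangle+6\eta^2\le-\eta\|v_k\|+\eta\|\bar e_k\|+6\eta^2.$$

Put $\mathcal E^2=K^{-1}\sum_k\|\bar e_k\|^2$. Summation gives $K^{-1}\sum_k\|v_k\|\le7\eta+\mathcal E$ on every run. The output rule ensures $\|v_{\hat k}\|\le14\eta+2\mathcal E$ and $\mathbb E\|\bar e_{\hat k}\|^2\le2\mathbb E\mathcal E^2$. Finally, $\|\operatorname{grad}F(x_k)\|\le\|v_k\|+\|\bar e_k\|$. □

### A.3 PROOF OF THEOREM 6.1

We have $s\le\eta+C/(\eta P)$. Thus $P\ge CP_0$ ensures $s^{2p}\le n\eta^2\le1$, and so $s,\tau\le1$.

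By (5.2), $e_{i,k+1}$ is the sum of $(1-\tau B')e_{i,k}$, the gradient noise multiplied by $\tau B'$, and the correction error. These terms are orthogonal given $\mathcal F_k$. Lemma 5.1 yields

$$\mathbb E\|e_{i,k+1}\|^2\le\Big(1-\frac\tau m\Big)\mathbb E\|e_{i,k}\|^2+\frac\tau m\Big(\frac\tau g+\frac{Cs\eta}{\tau b}+\frac{Cs^{2p}}\tau\Big).$$

By (6.1), the last bracket is at most $Cn\eta^2$. The initial error obeys the same bound, so $\mathbb E\|e_{i,k}\|^2\le Cn\eta^2$ for all $k$.

Given $\mathcal F_k$, the nodes draw independently, and $e_{i,k+1}$ has mean $(1-\tau/m)e_{i,k}$. By induction, $\mathbb E\langle e_{i,k},e_{j,k}\rangle=0$ for $i\ne j$. Hence $\mathbb E\|\bar e_k\|^2\le C\eta^2$. Lemma A.1 gives $\epsilon$-stationarity when $\eta=c\sqrt\epsilon$ with $c$ small.

Each node visits at most $1+2K/m\le P$ points in expectation. Since $n\eta\le1$ and $p\ge2$, its expected number of samples is

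$$\Big\lceil\frac1{n\eta^2}\Big\rceil+K\Big(3b+\frac gm\Big)\le\frac C{n\eta^3}+\frac{Cs^{2p-1}}{n^2\eta^5}\le\frac C{n\eta^3}+\frac{C}{n^2\eta^{2p+4}P^{2p-1}}.\qquad\square$$

### A.4 PROOF OF THEOREM 6.3

Let $\tilde e_i=\tilde d_i-\nabla f_i(\tilde a_i)$, and let $\delta(\cdot)$ be the gradient noise of the batch in (6.2). A refresh replaces $\tilde e_i$ by

$$(1-s)\tilde e_i+s\,\delta(x_k)+(1-s)\big(\delta(x_k)-\delta(\tilde a_i)\big).$$

Integrate the sample Hessian along the trajectory from $\tilde a_i$ to $x_k$. If this path has length $L$, Minkowski's inequality bounds the conditional second moment of $\delta(x_k)-\delta(\tilde a_i)$ by $L^2/g$. As in A.1, $\mathbb EL^2\le Cs^2$. The new noise is therefore centered, with second moment at most $Cs^2/g\le Csn\eta^2$. By induction, $\mathbb E\|\tilde e_i\|^2\le Cn\eta^2$, also conditionally on a refresh at the current step. Consequently,

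$$\mathbb E\|e_{i,k+1}\|^2\le\Big(1-\frac1m\Big)\mathbb E\|e_{i,k}\|^2+\frac Cm\Big(n\eta^2+\frac{s\eta}b+s^{2p}\Big),$$

which gives $\mathbb E\|e_{i,k}\|^2\le Cn\eta^2$.

The conditional means of the updated $e_i$ and $\tilde e_i$ are linear combinations of the old ones with deterministic scalar coefficients. Errors at different nodes thus remain uncorrelated, and Lemma A.1 applies. Update (6.2) queries only $x_k$ and an old point. The counts in A.3 become $1+2K/m\le CP_0$ points and $C/(n\eta^3)\le CN_0$ samples. □

## B THE HARD INSTANCES

Symbols in Appendices B and C are independent of those in Algorithm 1. Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The construction has an integer parameter $k\ge1$ and real parameters $\ell,\Lambda$, with

$$\ell_k:=(C_0nk^{2p-1}\log2k)^{1/(2p)}\le\ell\le\Lambda,\qquad T:=\lceil\Lambda^{p+1}/\ell\rceil,\qquad m_0:=\Lambda^{2p}/n.\tag{B.1}$$

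Here $C_0\ge2$ is a large constant, so $\ell\ge1$. Two dimensions $q$ and $D$ will be taken large after everything else is fixed. No constant depends on them.

### B.1 A RANDOM RIDGE FUNCTION

Let $\Xi$ be the convolution of $(a,b)\mapsto\max\{0,\min\{a,b\}\}$ with a smooth even probability density supported in $[-\frac18,\frac18]^2$. For $j=1,\dots,k$, put $\Xi_j(r,\tau)=\Xi(r-j,\tau+j)$.

Call $j$ *bent* at $(r,\tau)$ if one of $|r-j|$, $|\tau+j|$ and $|r-\tau-2j|$ is at most $1/4$. At most three indices are bent at any point. For every other index, $\Xi_j$ coincides locally with $0$, $r-j$ or $\tau+j$.

With $M=2^q$ and $v\in\mathbb R^{Mk}$, define

$$G_v(r,u):=\frac1{\sqrt{qM}}\sum_{\theta\in\{\pm1\}^q}\sum_{j=1}^kv_{\theta j}\,\Xi_j(r,\langle\theta,u\rangle),\qquad(r,u)\in\mathbb R\times\mathbb R^q.$$

Then

$$G_v(0,u)=0,\qquad\nabla_uG_v(4k,0)=(qM)^{-1/2}\sum_{\theta,j}v_{\theta j}\theta.\tag{B.2}$$

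Let $S_a(v)$ be the supremum of $\|\nabla^aG_v\|$ over $Z=\{0\le r\le4k,\ \|u\|\le4k\}$. Put $\sigma_1=\sqrt k$, and $\sigma_a=\sqrt{\log2k}$ for $a\ge2$.

**Lemma B.1.** *For standard Gaussian $v$ and $1\le a\le p+1$, we have $\mathbb ES_a^2\le C\sigma_a^2$ and $\Pr(S_a>C\sigma_a)\le C/q$.*

*Proof.* We use two standard facts (Boucheron et al., 2013).

- Dudley's inequality: a continuous centered Gaussian process satisfies $\mathbb E\sup_t|X_t-X_{t_0}|\le C\int_0^\infty\sqrt{\log\mathsf N(\delta)}\,d\delta$, where $\mathsf N$ is the covering number in its $L^2$ metric.
- The Gaussian Poincaré inequality: an $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$.

Let $\mu_1=k$, and $\mu_a=1$ for $a\ge2$. All derivatives of $\Xi$ of positive order are bounded, and only bent indices contribute at orders two and higher. Hence

$$\sum_j\|\nabla^a\Xi_j(\alpha)\|^2\le C\mu_a,\qquad\sum_j\|\nabla^a\Xi_j(\alpha)-\nabla^a\Xi_j(\alpha')\|^2\le C\|\alpha-\alpha'\|.$$

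For the second bound, replace one factor in each square by a constant and integrate $\sum_j\|\nabla^{a+1}\Xi_j\|\le C$ along the segment.

Consider $X_{\zeta,e}=\nabla^aG_v(\zeta)[e]^a$ for $\zeta\in Z$ and unit $e$. The tensor is symmetric, so $S_a=\sup|X_{\zeta,e}|$. Khintchine's inequality gives $M^{-1}\sum_\theta|\langle\theta,u\rangle|^l\le C_l\|u\|^l$. With Hölder's inequality, it yields

$$\mathbb EX_{\zeta,e}^2\le\frac{C\mu_a}q,\qquad\mathbb E(X_{\zeta,e}-X_{\zeta',e'})^2\le\frac Cq\big(\|\zeta-\zeta'\|+\mu_a\|e-e'\|^2\big).$$

For $\delta\le1$, the covering number at radius $\delta\sqrt{\mu_a/q}$ is thus at most $(Ck/(\mu_a\delta^3))^{q+1}$. The diameter is at most $C\sqrt{\mu_a/q}$. Dudley's inequality gives

$$\mathbb ES_a\le C\sqrt{\mu_a\log(2k/\mu_a)}\le C\sigma_a.$$

Finally, $S_a$ is $C\sqrt{\mu_a/q}$-Lipschitz in $v$. Its variance is at most $C\mu_a/q$, and both claims follow. □

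### B.2 THE CHAIN

Independently draw uniform indices $\pi_t\in\{1,\dots,D\}$ and standard Gaussian vectors $v^{t,i}\in\mathbb R^{Mk}$, for $1\le t\le T$ and $1\le i\le n$. The variable is $z=(x,y)\in\mathbb R^{T\times D}\times\mathbb R^q$. Abbreviate $x_t:=x_{t,\pi_t}$. Define the *clocks*

$$c_t(z):=\psi\Big(\frac{x_t}\ell-4\Big)\Big[1-\psi\Big(\sum_{t'>t}\psi\Big(\frac{x_{t'}}\ell-2\Big)^2\Big)\Big]\Big[1-\psi\Big(\frac{\|y\|}\ell-3\Big)\Big].$$

Near any point, all clocks vanish except possibly that of the largest $t$ with $x_t\ge4\ell$. With $\zeta_t(z)=(4kc_t(z),ky/\ell)$, define the links and the *keys* by

$$h_i(z):=\sqrt{\frac nk}\,\frac\ell k\sum_{t=1}^TG_{v^{t,i}}(\zeta_t(z)),\qquad w_t:=\frac1{\sqrt{nkqM}}\sum_{i,\theta,j}v^{t,i}_{\theta j}\theta,\qquad w_0:=0.$$

Since $\sum_\theta\theta\theta^\top=MI$, the keys $w_1,\dots,w_T$ are independent with law $\mathcal N(0,I/q)$.

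Call the draw *good* if both of the following hold.

- The bounds $S_a\le C\sigma_a$ of Lemma B.1 hold for every $v^{t,i}$ and every $n^{-1/2}\sum_iv^{t,i}$.
- The keys $w_0,\dots,w_T$ have norms at most $3/2$ and pairwise distances greater than $1/2$.

The probability of a good draw tends to $1$ as $q\to\infty$.

**Lemma B.2.** *If $C_0$ is large enough, every good draw satisfies, everywhere,*

$$\|\nabla^ah_i\|\le C\Lambda^{p+1-a}\quad(1\le a\le p+1),\qquad\|\nabla\bar h\|\le C_1,\qquad\|\nabla^2\bar h\|\le10^{-3},$$

*where $C_1$ depends only on $p$.*

*Proof.* Where the inner sum in $c_t$ is at most $1$, its gradient has norm at most $C/\ell$. Its derivatives of order $a\ge2$ are diagonal tensors with entries at most $C\ell^{-a}$. Where the sum exceeds $1$, the clock vanishes. Thus $\|\nabla^ac_t\|\le C\ell^{-a}$.

By (B.2), $G_v\circ\zeta_t=0$ when $\|y\|>4\ell$. Elsewhere $\zeta_t\in Z$. The chain rule gives

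$$\|\nabla^a(G_v\circ\zeta_t)\|\le C\ell^{-a}\sum_{j=1}^ak^jS_j(v).\tag{B.3}$$

At most one link is locally nonzero. Therefore $\|\nabla h_i\|\le C\sqrt n\le C\ell^p$, and for $a\ge2$, (B.1) gives

$$\|\nabla^ah_i\|\le C\sqrt{\frac{n\log2k}k}\Big(\frac\ell k\Big)^{1-a}\le C\Big(\frac\ell k\Big)^{p+1-a}.$$

The average $\bar h$ has the form of $h_i$, with $n$ replaced by $1$ and coefficients $n^{-1/2}\sum_iv^{t,i}$. Hence $\|\nabla\bar h\|\le C_1$ and $\|\nabla^2\bar h\|\le C\sqrt{k\log2k}/\ell$. Since $\log2k\le k$, (B.1) implies $\ell^2\ge C_0^{1/p}k\log2k$. This proves the last claim. □

Put $A=C_1+3$ and define

$$U(r)=A\int_0^r\psi(|\tau|-1)\,d\tau,\qquad Q(y)=\int_0^{\|y\|}\big[\tau+(A-\tau)\psi(\tau-2)\big]d\tau,$$

$$\varphi(r)=\int_0^r[1-\psi(|\tau|-2)]\,d\tau,\qquad L(z)=\kappa\sum_{t=1}^T\big[1-\psi(8\|y-w_{t-1}\|-1)\big]\varphi(x_t).$$

The bracket in $L$ equals $1$ within distance $1/8$ of $w_{t-1}$ and vanishes beyond distance $1/4$. For a good draw these supports are disjoint. We can thus fix a constant $\kappa\in(0,0.01]$ such that $\|\nabla L\|\le0.01$. Set

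$$\phi_i(z):=Q(y)-\sum_{t=1}^TU(x_t)-L(z)-h_i(z).$$

**Lemma B.3.** *For a good draw, suppose $0\le\lambda\le\kappa/(8\ell)$ and $\|\nabla\bar\phi(z)+\lambda z\|\le\kappa/2$. Then $\|y-w_T\|\le1/8$.*

*Proof. Step 1.* If $\|y\|\ge3$, then $\|\nabla Q+\lambda y\|\ge A$. The $y$-component of the residual would have norm at least $A-C_1-0.01>\kappa/2$. So $\|y\|<3$.

*Step 2.* If $x_t\le-2$ or $2\le x_t\le5\ell$, then $U'(x_t)=A$. The $x_t$-component would be at most $-A+C_1+0.01+5\kappa/8<-\kappa/2$. So each $t$ has $|x_t|<2$ or $x_t>5\ell$.

*Step 3.* Let $t$ be the largest index with $x_t>5\ell$, or $0$ if there is none. Near the segment from $(x,0)$ to $(x,y)$, we have $c_t=1$ if $t\ge1$, and all other clocks vanish. By (B.2), $\nabla_y\bar h(x,0)=w_t$. Lemma B.2 then gives $\|\nabla_y\bar h(z)-w_t\|\le0.003$, and hence

$$\|\nabla Q(y)+\lambda y-w_t\|\le0.02.$$

This forces $\|\nabla Q(y)\|<2$, so $\|y\|<2$ and $\nabla Q(y)=y$. It follows that $\|y-w_t\|<1/8$.

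*Step 4.* Suppose $t<T$. Near $z$, the function $\bar h$ does not depend on $x$. The $x_{t+1}$-component of the residual is

$$-U'(x_{t+1})-\kappa+\lambda x_{t+1}\le-3\kappa/4,$$

a contradiction. □

### B.3 SAMPLE LOSSES ON A SPHERE

We use two noise functions.

- *Additive noise:* $\nu(z;\xi)=\langle\xi,y\rangle$, with $\xi\sim\mathcal N(0,\Lambda^{2p}I/q)$.
- *Coefficient noise*, only for $k=1$ and $\ell=\Lambda$: $\nu(z;\xi)=\Lambda^{p+1}\sum_tG_\xi(\zeta_t(z))$, with $\xi$ standard Gaussian. Adding it to $h_i$ replaces each $v^{t,i}$ by $v^{t,i}+\sqrt{m_0}\,\xi$.

Maxima must be hidden as well as minima, as in Hollender & Zampetakis (2025). We achieve this with a function that is odd in one extra coordinate $\omega$. Let $B=3A\sqrt T$ and $R=96B\ell/\kappa$, so that $R\ge\Lambda$. On the sphere $\|z\|^2+\omega^2=R^2$, consider

$$\Phi_i(z,\omega;\xi):=\frac\omega R\big(\phi_i(z)-\nu(z;\xi)\big)-4B\omega.$$

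Let $\bar\Phi$ be its mean over nodes and samples.

**Lemma B.4.** *There is a constant $C_2$ such that, for every good draw, the losses $F_i=\Phi_i(\Lambda\,\cdot\,;\xi)/(C_2\Lambda^{p+1})$ on the sphere of radius $R/\Lambda$ satisfy Assumptions 4.1–4.3. Moreover, $\|\operatorname{grad}\bar\Phi(z,\omega)\|\le\kappa/4$ implies $\|y-w_T\|\le1/8$.*

*Proof.* Spheres of radius at least $1$ satisfy Assumption 4.1. We have $\phi_i(0)=0$ and $\|\nabla\bar\phi\|\le B$. Therefore, on the ball of radius $R$,

$$|\bar\phi|\le BR,\qquad|\bar\Phi|\le5BR\le CT\ell\le C\Lambda^{p+1}.$$

The functions $Q$, $\sum_tU(x_t)$ and $L$ have derivatives of orders $2,\dots,p+1$ bounded by $C$. Since $\sqrt T\le C\Lambda^p$, Lemma B.2 gives $\|\nabla^a\phi_i\|\le C\Lambda^{p+1-a}$ for $1\le a\le p+1$.

Both noises are centered and vanish at $z=0$. The $L^2$ norm of $\sup_z\|\nabla^a\nu\|$ is also at most $C\Lambda^{p+1-a}$; for coefficient noise, use (B.3) and Lemma B.1. For $f=\phi_i$ or $f=\nu$, we have on the ball

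$$\|\nabla^a(\omega f/R)\|\le\|\nabla^af\|+a\|\nabla^{a-1}f\|/R,\qquad|f|\le R\sup\|\nabla f\|.$$

Since $R\ge\Lambda$ and $B\le C\Lambda^p$, rescaling proves the first claim.

For the second claim, write

$$\nabla\bar\Phi=\big(\omega\nabla\bar\phi/R,\ \bar\phi/R-4B\big)=\mu(z,\omega)+(e_z,e_\omega),\qquad\|(e_z,e_\omega)\|\le\kappa/4.$$

Then $\mu\omega\in[-6B,-2B]$ and $\|\mu z\|\le2B$. Hence $\|z\|\le|\omega|$ and $\omega^2\ge R^2/2$. With $\lambda=-\mu R/\omega$, we obtain

$$0<\lambda\le\frac{12B}R=\frac\kappa{8\ell},\qquad\|\nabla\bar\phi+\lambda z\|=\frac{R\|e_z\|}{|\omega|}\le\frac\kappa2.$$

Lemma B.3 applies. □

## C PROOF OF THE LOWER BOUND

Fix $\Lambda$ by $\Lambda^p=\kappa/(16C_2\sqrt\epsilon)$. By Lemma B.4, any point with $\|\operatorname{grad}F\|\le4\sqrt\epsilon$ satisfies $\|y-w_T\|\le1/8$ in the unscaled coordinates, which we use from now on.

### C.1 THE COST OF CROSSING THE CHAIN

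**Lemma C.1.** *Under (B.1), every one-point $(P,N)$-method with $N<\infty$ satisfies*

$$T\le16P,\qquad T\le\frac{96P}k+\frac{16N}{m_0}.\tag{C.1}$$

*If $k=1$ and $\ell=\Lambda$, it also satisfies $T\le16N/m_0$.*

*Proof.* We use additive noise for (C.1) and coefficient noise for the last claim. Order the queries of all nodes sequentially, and stop the algorithm before it exceeds $8nN$ queries. Any answer is determined by the restriction of $\phi_i-\nu$ to an arbitrarily small neighborhood of the queried $z$.

*Step 1: A simulated oracle.* The simulation has stages $t=1,\dots,T$. At the start of stage $t$, expose $\pi_1,\dots,\pi_t$ and all coefficients of links before $t$. Answer queries using the *truncated loss*, obtained by deleting every term of index greater than $t$ from the sums defining $\phi_i$, $L$, $h_i$, $\nu$ and the clocks.

A query in stage $t$ is *counted* if $x_t\ge4\ell$. A node becomes *busy* in this stage once it has made more than $m_0$ counted queries. Under additive noise, it also becomes busy once its counted queries use more than $k/6$ distinct points. The stage ends when at least $n/2$ nodes are busy. The simulation ends after stage $T$ or when the algorithm stops.

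A query or output in stage $t$ is *regular* if

$$|x_{t'}|<1\ \text{ for all }t'>t,\qquad\|y-w_{t'}\|>1/4\ \text{ for all }t'\ge t.$$

Near a regular point, the true and truncated losses coincide. With shared randomness, the true and simulated runs therefore agree up to the first irregular query.

*Step 2: What a query exposes.* An uncounted answer depends only on exposed data and fresh noise. Consider a counted query of node $i$, and write $v=v^{t,i}$.

Under coefficient noise, all clocks except $c_t$ vanish near the query. The answer is determined by $v+\sqrt{m_0}\,\xi$, which we expose. This observation adds $I/m_0$ to the precision matrix of $v$.

Under additive noise, let $(r,u)=\zeta_t(z)$, computed with the truncated clock. Expose $v_{\theta j}$ whenever $j$ is bent at $(r,\langle\theta,u\rangle)$. This exposes at most three coefficients for each $\theta$, and repeating the point exposes no others. Near $z$, the remaining terms of link $t$ sum to

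$$\alpha_0+\alpha_1c_t(\cdot)+\langle Hv,y\rangle,\qquad Hv=\sqrt{\frac n{kqM}}\sum_{(\theta,j)\in\mathcal S}v_{\theta j}\theta.$$

Here $\alpha_0$ and $\alpha_1$ are scalar linear functionals of $v$. These functionals and the set $\mathcal S$ are determined by the query and $\pi_t$. Expose $\alpha_0$, $\alpha_1$ and $Hv+\xi$, which then determine the answer. Since $HH^\top\preceq(n/q)I$, the noisy observation adds

$$q\Lambda^{-2p}H^\top H\preceq I/m_0$$

to the precision matrix.

*Step 3: The current key stays hidden.* Condition on the algorithm's random seed and all observations before a query or output in stage $t$. Future indices and coefficients retain their prior laws. Each observation of link $t$ is linear, with independent Gaussian noise or no noise, and is chosen as a function of the past. By successive conditioning, the coefficients of link $t$ are Gaussian. Their covariance is the one obtained by treating the realized observation maps as fixed.

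First omit the scalar observations $\alpha_0,\alpha_1$ from this covariance calculation. More than $n/2$ nodes are not busy. Each of them has at least $kM/2$ unexposed coefficients, whose precision matrix is at most $2I$. The covariance is block diagonal across nodes. Each column of the linear map from coefficients to $w_t$ has squared norm $1/(nkM)$. Therefore

$$\operatorname{tr}\operatorname{Cov}(w_t)\ge\frac12\cdot\frac n2\cdot\frac{kM}2\cdot\frac1{nkM}=\frac18.$$

The covariance of $w_t$ is always at most $I/q$. Each scalar observation subtracts from it a positive semidefinite matrix of rank at most one, and so lowers its trace by at most $1/q$. There are at most $16nN$ such observations. For large $q$, the full conditional covariance thus has trace at least $1/9$.

For the next chosen $y$, it follows that $\mathbb E\|w_t-y\|^2\ge1/9$. The Poincaré inequality gives $\operatorname{Var}\|w_t-y\|\le1/q$. By Chebyshev's inequality,

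$$\Pr(\|w_t-y\|\le1/4)\le C/q.$$

The same bound holds for future keys. Also, at most $R^2$ coordinates of $x$ have modulus at least $1$, so $\Pr(|x_{t'}|\ge1)\le R^2/D$ for $t'>t$. The probability of any irregular query or output in the simulation is at most

$$(8nN+1)\,T\,(C/q+R^2/D),$$

which tends to zero as $q,D\to\infty$.

*Step 4: Counting.* For each good draw, Markov's inequality shows that, with probability at least $1-\frac18-\frac18-\frac1{16}$, the true run has all three of these properties:

- it uses at most $8nP$ distinct node–point pairs;
- it uses at most $8nN$ samples;
- its output satisfies $\|\operatorname{grad}F\|\le4\sqrt\epsilon$.

For large $q$ and $D$, some such run also has no irregularity in its simulation. Its output satisfies $\|y-w_T\|\le1/8$ and would be irregular in every stage. So all $T$ stages have ended, and there are at least $nT/2$ busy node–stage pairs.

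A regular point counted in one stage cannot be counted in a later stage. Every busy pair uses at least one point, so $nT/2\le8nP$. Under additive noise, every busy pair uses more than $k/6$ points or more than $m_0$ samples. Hence

$$\frac{nT}2\le\frac{48nP}k+\frac{8nN}{m_0}.$$

Under coefficient noise, only the second alternative occurs. □

### C.2 PROOF OF THEOREM 6.2

Recall that $\Lambda^{2p}=c/\epsilon$. Since $n\le\epsilon^{-1/2}$ and $\epsilon$ is small, we have $\ell_1\le\Lambda$. Apply Lemma C.1 with $k=1$, first for $\ell=\ell_1$ and then for $\ell=\Lambda$. This gives

$$P\ge\frac{\Lambda^{p+1}}{16\ell_1}\ge cP_0,\qquad N\ge\frac{\Lambda^{3p}}{16n}\ge cN_0.\tag{C.2}$$

For the remaining term, put

$$X:=C_0n\big(192P/\Lambda^{p+1}\big)^{2p},\qquad k:=\lceil2X\log X\rceil.$$

The quantity $X$ is a constant multiple of $(P/P_0)^{2p}$, and (C.2) gives $X\ge12^4$. Therefore $2k\le X^2$ and $k/\log2k\ge X$. By the definition of $\ell_k$,

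$$\frac{k\Lambda^{p+1}}{\ell_k}\ge192P,\qquad\ell_k\le CnP^{2p-1}\Lambda^{-(p+1)(2p-1)}\log X.$$

If $\ell_k\le\Lambda$, apply (C.1) with $\ell=\ell_k$. Then $96P/k\le T/2$, so

$$N\ge\frac{Tm_0}{32}\ge\frac{\Lambda^{3p+1}}{32n\ell_k}.$$

If $\ell_k>\Lambda$, the bound $N\ge\Lambda^{3p+1}/(32n\ell_k)$ already follows from (C.2). In both cases,

$$N\ge\frac{c\Lambda^{2p(p+2)}}{n^2P^{2p-1}\log X}\ge\frac{c\,\epsilon^{-(p+2)}}{n^2P^{2p-1}\log(2+P/P_0)}.$$

Together with (C.2), this proves the theorem. □
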